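\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{A Short Proof of Wakaiki's Theorem on Strong Stability\\
of Sampled-data Riesz-spectral Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Riesz-spectral system with a scalar input that is strongly
stabilized by a bounded state feedback. Wakaiki gave conditions, including a
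sectorial constraint on the eigenvalues, under which the system remains
strongly stable when the feedback is sampled and held with a sufficiently
small period. We give a short time-domain proof of this theorem. The
continuous-time loop is inverted on the space of bounded signals that vanish
at infinity, and fast sampling is a small perturbation of the loop in the
operator norm. The proof uses only two consequences of the original
conditions. First, after finitely many modes are removed, the eigenvalues
$\lambda_n$ have negative real parts and the coefficients $b_n$ of the bounded
control operator satisfy $\sum |b_n/\re\lambda_n|^2<\infty$. Second, the
closed-loop generator has no eigenvalue in the closed right half-plane. Under
these two conditions, the sampling need not be periodic.
\end{abstract}

\section{Introduction}

Let $A$ generate a strongly continuous semigroup on a complex Hilbert space
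$X$, and let $B\colon\C\to X$ and $F\colon X\to\C$ be bounded linear
operators. We study the system
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0;\qquad x(0)=x^0\in X.
\end{equation}
Suppose that the feedback $u(t)=Fx(t)$ drives every initial state to zero. A
digital implementation with sampling period $\tau>0$ replaces this feedback by
\begin{equation}\label{eq:periodic}
u(t)=Fx(k\tau),\quad k\tau\le t<(k+1)\tau.
\end{equation}
The question is whether every state still tends to zero when $\tau$ is small.

For exponential stability, positive answers for several classes of
infinite-dimensional systems were given in \cite{LRT,RT06}, and a negative
answer in general was given in \cite{RT02}. For strong stability, Wakaiki
\cite{W21} obtained a positive answer for Riesz-spectral generators whose
eigenvalues accumulate at the origin within a sector, under further conditions
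on $B$ and $A+BF$; see Theorem~\ref{thm:W} below. His proof, the only one that
we know of, works with the discretized system in the frequency domain. It
bounds the continuous-time and discrete-time return differences from below,
partly by means of estimates from \cite{RT06}. It then locates the spectrum of
the discretized operator, verifies an integral resolvent criterion for power
boundedness, and applies the Arendt--Batty--Lyubich--V\~u theorem
\cite{AB,LV}. The sequel \cite{W23} develops the frequency-domain method for
polynomially stable systems.

In this paper, we prove the theorem of \cite{W21} without discretizing the
system. After moving finitely many modes into the feedback path, we write the
continuous-time closed loop as an equation $v=g+Hv$ for a finite-dimensional
signal $v$, where $H$ is a sum of first-order filters. The sampled-data loop is
then $v=P(g+Hv)$, where $P$ is the sample-and-hold operator. We solve these
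equations in the space of bounded signals that tend to zero, using two facts:
\begin{itemize}
\item $I-H$ is invertible, because $A+BF$ has no eigenvalue in the closed
right half-plane;
\item $\|H-PH\|$ is small under fast sampling, because the output of a
first-order filter is Lipschitz continuous.
\end{itemize}
Hence $I-PH$ is invertible, so $v(t)\to0$, and dominated convergence gives
$x(t)\to0$. The only non-elementary tool is the textbook criterion for
invertibility in a commutative Banach algebra. The argument needs fewer
hypotheses than \cite{W21} and allows aperiodic sampling; see
Theorem~\ref{thm:main}.

The ingredients are classical. The first fact is an instance of the
Paley--Wiener theorem for Volterra equations \cite[Chapter~2]{GLS}, and we
prove the case that we need by Gelfand's method for Wiener's lemma
\cite[Chapter~11]{Rudin}. That theorem has been applied to finite-rank
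perturbations of semigroups, for example, in \cite[Section~6]{DVL}. The idea
that a stable filter makes the sample-and-hold error small in the operator
norm appears in the work of Chen and Francis \cite{CF}. The summability
condition on $b_n/\re\lambda_n$ is used in \cite{JNPS} to estimate the
response of diagonal systems to bounded inputs. Our contribution is to combine
these ideas into a direct proof of strong stability under sampling.

Section~\ref{sec:system} states the results and reduces the theorem of
\cite{W21} to Theorem~\ref{thm:main}. Sections~\ref{sec:loop} and
\ref{sec:sampling} establish the two facts above and complete the proof.
Section~\ref{sec:conclusion} contains concluding remarks.

\subsection*{Notation and terminology}
We write $\C_\alpha:=\{\lambda\in\C:\re\lambda>\alpha\}$,
$\Sigma_\theta:=\{\lambda\in\C\setminus\{0\}:|\arg\lambda|<\theta\}$, and
$\T:=\{\lambda\in\C:|\lambda|=1\}$. The domain, spectrum, and point spectrum of
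an operator $A$ are $D(A)$, $\sigma(A)$, and $\sigma_p(A)$, and
$\mathcal L(V)$ is the algebra of bounded operators on a Banach space $V$. The
symbol $|\cdot|$ stands for the maximum norm on $\C^m$ and also for the induced
norm of a linear functional on $\C^m$. A \emph{character} of a commutative
complex Banach algebra with unit is a nonzero multiplicative linear functional
on it.

\section{Infinite-dimensional sampled-data system}\label{sec:system}

Given sampling times $0=t_0<t_1<\cdots$ with $t_k\to\infty$, consider
\begin{equation}\label{eq:SD}
\dot x(t)=Ax(t)+BFx(t_k),\quad t_k\le t<t_{k+1};\qquad x(0)=x^0\in X.
\end{equation}
The state $x$ is the continuous function obtained by taking the mild solution
on each sampling interval. The choice $t_k=k\tau$ gives
\eqref{eq:plant}--\eqref{eq:periodic}.

\begin{definition}
The system \eqref{eq:SD} is \emph{strongly stable} if $\|x(t)\|\to0$ as
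$t\to\infty$ for each $x^0\in X$.
\end{definition}

\subsection{Basic facts on Riesz-spectral operators}
A \emph{Riesz-spectral operator} is a closed operator $A$ with simple
eigenvalues $\lambda_n$, $n\in\N$, which have at most finitely many
accumulation points and whose eigenvectors $\phi_n$ form a Riesz basis of $X$.
We recall the following from \cite[Section~3.2]{CZ}. The map that sends
$x=\sum_n x_n\phi_n$ to $(x_n)$ is an isomorphism of $X$ onto $\ell^2$, and
\begin{equation}\label{eq:diag}
(Ax)_n=\lambda_nx_n,\qquad D(A)=\{x\in X:(\lambda_nx_n)\in\ell^2\}.
\end{equation}
If $\sup_n\re\lambda_n<\infty$, then $A$ generates the semigroup given by
$(T(t)x)_n=e^{\lambda_nt}x_n$.

We use only the representation \eqref{eq:diag}. An equivalent norm does not
affect any of our statements, so from now on $X=\ell^2$ and $(\phi_n)$ is its
standard basis. Then
\[
(Bu)_n=b_nu,\qquad Fx=\sum_{n=1}^\infty f_nx_n,\qquad\text{where }
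(b_n),(f_n)\in\ell^2.
\]
The coordinates of the state of \eqref{eq:SD} are locally absolutely continuous
and satisfy
\begin{equation}\label{eq:coord}
\dot x_n(t)=\lambda_nx_n(t)+b_nFx(t_k)\quad\text{a.e.\ on }[t_k,t_{k+1});
\qquad x_n(0)=x_n^0.
\end{equation}
Conversely, a function $x\colon[0,\infty)\to X$ whose coordinates have these
properties is the state, since \eqref{eq:coord} determines $x$ on
$[t_k,t_{k+1}]$ from $x(t_k)$.

\subsection{Main result}
In the above coordinates, the hypotheses and the main theorem of \cite{W21}
read as follows.

\begin{assumption}\label{ass:A}
The operator $A$ is Riesz-spectral, and:
\begin{itemize}
\item[(A1)] for some $\alpha>0$ and $\delta\in(0,\pi/2]$, only finitely many
$\lambda_n$ lie in $\C_{-\alpha}\cap\Sigma_{\pi/2+\delta}$;
\item[(A2)] no $\lambda_n$ lies on $i\R$;
\item[(A3)] $0$ belongs to the closure of $\{\lambda_n:n\in\N\}$;
\item[(A4)] the semigroup generated by $A+BF$ is uniformly bounded,
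$\sigma_p(A+BF)\cap i\R=\emptyset$, $\sigma(A+BF)\cap i\R=\{0\}$, and
$\sup_{\omega\in\R,\,|\omega|>1}\|(i\omega I-A-BF)^{-1}\|<\infty$;
\item[(A5)] $\sum_n|b_n/\lambda_n|^2<\infty$;
\item[(A6)] $\sum_n b_nf_n/\lambda_n\ne-1$.
\end{itemize}
\end{assumption}

\begin{theorem}[Wakaiki \cite{W21}]\label{thm:W}
Under Assumption~\ref{ass:A}, there is $\tau^*>0$ such that the system
\eqref{eq:SD} with $t_k=k\tau$ is strongly stable whenever $0<\tau<\tau^*$.
\end{theorem}

Our argument works under the following weaker hypotheses.

\begin{assumption}\label{ass:B}
The operator $A$ has the form \eqref{eq:diag}, and:
\begin{itemize}
\item[(B1)] there is an integer $N\ge0$ such that $\re\lambda_n<0$ for all
$n>N$ and $\sum_{n>N}|b_n/\re\lambda_n|^2<\infty$;
\item[(B2)] $A+BF$ has no eigenvalue $s$ with $\re s\ge0$.
\end{itemize}
\end{assumption}

Condition (B2) holds whenever $A+BF$ generates a strongly stable semigroup.
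Thus the next theorem shows that (B1) alone makes strong stability robust with
respect to sampling for generators of the form \eqref{eq:diag}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:B}, there are $\tau^*,M>0$ with the following
property. If $t_{k+1}-t_k\le\tau^*$ for all $k$, then the system \eqref{eq:SD}
is strongly stable, and $\|x(t)\|\le M\|x^0\|$ for all $t\ge0$ and $x^0\in X$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:W} from Theorem~\ref{thm:main}]
By (A1) and (A2), there is $N$ such that each $n>N$ satisfies
\begin{equation}\label{eq:sector}
\re\lambda_n\le-\alpha\qquad\text{or}\qquad
\re\lambda_n\le-|\lambda_n|\sin\delta<0.
\end{equation}
For these $n$, we have
$|b_n/\re\lambda_n|\le|b_n|/\alpha+|b_n/\lambda_n|/\sin\delta$, so (A5) gives
(B1). The generator of a uniformly bounded semigroup has no eigenvalue in
$\C_0$, so (A4) gives (B2).
\end{proof}

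The next two sections prove Theorem~\ref{thm:main}.

\section{Invertibility of the continuous-time loop}\label{sec:loop}

Let Assumption~\ref{ass:B} hold. We first move the modes $1,\dots,N$ into the
feedback path. For $\xi=(\xi_0,\dots,\xi_N)\in\C^{N+1}$, set
\[
\mu_n:=\begin{cases}-1,&n\le N,\\ \lambda_n,&n>N,\end{cases}
\qquad
E_n\xi:=\begin{cases}b_n\xi_0+(\lambda_n+1)\xi_n,&n\le N,\\
b_n\xi_0,&n>N.\end{cases}
\]
Then $\re\mu_n<0$ for every $n$, and
\begin{equation}\label{eq:split}
\lambda_nx_n+b_nu=\mu_nx_n+E_n(u,x_1,\dots,x_N)
\qquad\forall x\in X,\ \forall u\in\C,\ \forall n\in\N.
\end{equation}
Define $C\colon X\to\C^{N+1}$, the vectors $c_n$, and the numbers $w_n$ by
\[
Cx:=(Fx,x_1,\dots,x_N),\qquad c_n:=C\phi_n,\qquad
w_n:=\frac{|E_n|}{|\re\mu_n|}.
\]
For $n>N$, we have $|c_n|=|f_n|$ and $w_n=|b_n/\re\lambda_n|$. Hence the
sequences $(|c_n|)$ and $w:=(w_n)$ belong to $\ell^2$.

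Let $V$ be the Banach space of bounded Borel functions
$u\colon[0,\infty)\to\C$ with $u(t)\to0$ as $t\to\infty$. We equip $V$ and
$V^{N+1}$ with the norm $\|u\|_\infty:=\sup_{t\ge0}|u(t)|$. For $\re\mu<0$ and
$u\in V$, put
\[
(J_\mu u)(t):=\int_0^te^{\mu r}u(t-r)\,dr.
\]
This is the unique locally absolutely continuous solution of $\dot y=\mu y+u$,
$y(0)=0$, and it tends to zero by dominated convergence. Thus
$J_\mu\in\mathcal L(V)$ and $\|J_\mu\|\le1/|\re\mu|$. In particular,
\begin{equation}\label{eq:mode}
\|J_{\mu_n}E_nv\|_\infty\le w_n\|v\|_\infty\qquad\forall v\in V^{N+1}.
\end{equation}
Since $\sum_n|c_n|w_n<\infty$, the series
\[
Hv:=\sum_{n=1}^\infty c_n\,J_{\mu_n}E_nv
\]
converges in the operator norm and defines $H\in\mathcal L(V^{N+1})$. The aim
of this section is the following result.

\begin{theorem}\label{thm:loop}
Under Assumption~\ref{ass:B}, the operator $I-H$ is invertible in
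$\mathcal L(V^{N+1})$.
\end{theorem}

We use Gelfand's criterion \cite[Theorems~10.7 and 11.5]{Rudin}: in a
commutative complex Banach algebra with unit, every character is continuous,
and an element is invertible if and only if no character vanishes at it. Let
$\mathcal A$ be the closed subalgebra of $\mathcal L(V)$ generated by $I$ and
all $J_\mu$ with $\re\mu<0$.

\begin{lemma}\label{lem:char}
The algebra $\mathcal A$ is commutative. If $\chi$ is a character of
$\mathcal A$, then either $\chi(J_\mu)=0$ for all $\mu$, or there is $s\in\C$
with $\re s\ge0$ such that $\chi(J_\mu)=1/(s-\mu)$ for all $\mu$.
\end{lemma}

\begin{proof}
The function $y:=J_\mu u-J_\nu u$ solves $\dot y=\mu y+(\mu-\nu)J_\nu u$,
$y(0)=0$. Therefore
\[
J_\mu-J_\nu=(\mu-\nu)J_\mu J_\nu,
\]
and interchanging $\mu$ and $\nu$ shows that $J_\mu$ and $J_\nu$ commute. Apply
$\chi$ to this identity. If $\chi(J_\nu)=0$ for one $\nu$, then
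$\chi(J_\mu)=0$ for all $\mu$. Otherwise, division by $\chi(J_\mu)\chi(J_\nu)$
shows that $s:=\mu+1/\chi(J_\mu)$ does not depend on $\mu$. This number differs
from every $\mu$ in the open left half-plane, so $\re s\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Regard $I-H$ as an $(N+1)\times(N+1)$ matrix with entries in $\mathcal A$. By
Cramer's rule, it is enough to show that $d:=\det(I-H)$ is invertible in
$\mathcal A$. Suppose that it is not. Then $\chi(d)=0$ for some character
$\chi$. The first alternative of Lemma~\ref{lem:char} would give $\chi(d)=1$.
Hence there is $s$ with $\re s\ge0$ such that
\[
0=\chi(d)=\det\Bigl(I-\sum_{n=1}^\infty\frac{c_nE_n}{s-\mu_n}\Bigr).
\]
Take $\xi\ne0$ in the kernel of this matrix, and set
$z_n:=E_n\xi/(s-\mu_n)$. Since $|s-\mu_n|\ge|\re\mu_n|$, we have
$|z_n|\le w_n|\xi|$. Thus $z:=(z_n)\in X$ and $Cz=\sum_nc_nz_n=\xi$, so
$z\ne0$. By \eqref{eq:split},
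\[
sz_n=\mu_nz_n+E_nCz=\lambda_nz_n+b_nFz\qquad\forall n\in\N.
\]
It follows that $z\in D(A)$ and $(A+BF)z=sz$, contrary to (B2).
\end{proof}

\section{Preservation of invertibility}\label{sec:sampling}

Let $P$ sample and hold the zeroth component of a signal $v\in V^{N+1}$:
\[
(Pv)(t):=\bigl(v_0(t_k),v_1(t),\dots,v_N(t)\bigr),\qquad t_k\le t<t_{k+1}.
\]
Then $P\in\mathcal L(V^{N+1})$ and $\|P\|\le1$. Put
$\kappa:=\|(I-H)^{-1}\|$.

\begin{theorem}\label{thm:sampled}
Under Assumption~\ref{ass:B}, there is $\tau^*>0$ such that $I-PH$ is
invertible and $\|(I-PH)^{-1}\|\le2\kappa$ whenever $t_{k+1}-t_k\le\tau^*$ for
all $k$.
\end{theorem}

\begin{proof}
Suppose that $t_{k+1}-t_k\le\tau$ for all $k$. Let $\|v\|_\infty\le1$ and
$y_n:=J_{\mu_n}E_nv$. By \eqref{eq:mode}, we have $|y_n|\le w_n$, and so
$|\dot y_n|\le|\mu_n|w_n+|E_n|\le2|\mu_n|w_n$ almost everywhere. These two
bounds give
\[
|y_n(t)-y_n(t_k)|\le2w_n\min\{1,\tau|\mu_n|\},\qquad t_k\le t<t_{k+1}.
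\]
The zeroth component of $Hv$ is $\sum_nf_ny_n$, and $P$ does not change the
other components. Therefore
\[
\|H-PH\|\le\varepsilon(\tau):=2\sum_{n=1}^\infty|f_n|w_n\min\{1,\tau|\mu_n|\}.
\]
Since $\sum_n|f_n|w_n<\infty$, dominated convergence yields
$\varepsilon(\tau)\to0$ as $\tau\downarrow0$. Choose $\tau^*>0$ with
$\kappa\,\varepsilon(\tau^*)\le1/2$, and apply the Neumann series to
$I-PH=(I-H)+(H-PH)$.
\end{proof}

We can now construct the state and read off its decay.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tau^*$ from Theorem~\ref{thm:sampled}, and let $x^0\in X$. The series
$g(t):=\sum_ne^{\mu_nt}x_n^0c_n$ converges in $V^{N+1}$, and
$\|g\|_\infty\le\gamma\|x^0\|$ with $\gamma:=(\sum_n|c_n|^2)^{1/2}$. Define
\[
v:=(I-PH)^{-1}Pg\in V^{N+1},\qquad
x_n(t):=e^{\mu_nt}x_n^0+(J_{\mu_n}E_nv)(t).
\]
Each $x_n(t)$ tends to zero as $t\to\infty$, and \eqref{eq:mode} provides the
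square-summable majorant
\[
|x_n(t)|\le|x_n^0|+w_n\|v\|_\infty\qquad\forall t\ge0.
\]
Hence $x(t):=(x_n(t))$ belongs to $X$, and $\|x(t)\|\to0$ by dominated
convergence. Moreover, $\|x(t)\|\le M\|x^0\|$ with
$M:=1+2\kappa\gamma\|w\|$.

It remains to identify $x$ with the state of \eqref{eq:SD}. We have
$Cx=\sum_nc_nx_n=g+Hv$, and therefore $P(Cx)=Pg+PHv=v$. This means that
\[
v(t)=\bigl(Fx(t_k),x_1(t),\dots,x_N(t)\bigr),\qquad t_k\le t<t_{k+1}.
\]
By the definition of $x_n$ and \eqref{eq:split}, we obtain $x_n(0)=x_n^0$ and
\[
\dot x_n(t)=\mu_nx_n(t)+E_nv(t)=\lambda_nx_n(t)+b_nFx(t_k)
\quad\text{a.e.\ on }[t_k,t_{k+1}),
\]
which is \eqref{eq:coord}.
\end{proof}

This completes the proofs of Theorems~\ref{thm:W} and \ref{thm:main}. On the
way to Theorem~\ref{thm:W}, it is shown in \cite{W21} that the discretized
operator
\[
\Delta(\tau):=T(\tau)+S(\tau)F,\qquad S(\tau):=\int_0^\tau T(r)B\,dr,
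\]
satisfies the hypotheses of the Arendt--Batty--Lyubich--V\~u theorem. Here this
information follows afterwards.

\begin{corollary}
Under Assumption~\ref{ass:A}, for all sufficiently small $\tau>0$,
\[
\sup_{k\in\N}\|\Delta(\tau)^k\|<\infty,\qquad
\sigma_p(\Delta(\tau))\cap\T=\emptyset,\qquad
\sigma(\Delta(\tau))\cap\T=\{1\}.
\]
\end{corollary}

\begin{proof}
Since $x(k\tau)=\Delta(\tau)^kx^0$, the first two assertions follow from
Theorem~\ref{thm:main}. If $e^{\tau\lambda_{n_j}}\to\zeta\in\T$, then
$\re\lambda_{n_j}\to0$. Hence $n_j\to\infty$ by (A2), and $\lambda_{n_j}\to0$
by \eqref{eq:sector}, so $\zeta=1$. Consequently, $\zeta I-T(\tau)$ is
invertible for every $\zeta\in\T\setminus\{1\}$. Its rank-one perturbation
$\zeta I-\Delta(\tau)$ is injective, and thus invertible by the Fredholm
alternative. Finally, (A2) and (A3) provide $n_j\to\infty$ with
$\lambda_{n_j}\to0$. Then
\[
\|(\Delta(\tau)-I)\phi_{n_j}\|\le|e^{\tau\lambda_{n_j}}-1|
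+\|S(\tau)\|\,|f_{n_j}|\to0,
\]
which gives $1\in\sigma(\Delta(\tau))$.
\end{proof}

The following example shows that Assumption~\ref{ass:B} is strictly weaker than
Assumption~\ref{ass:A}.

\begin{example}
Let $\lambda_n=-1/n+i\omega_n$ with arbitrary real $\omega_n$, let
$\sum_nn^2|b_n|^2<\infty$, and let $F=-B^*$. Then (B1) holds with $N=0$. For
every nonzero $z\in D(A)$,
\[
\re\langle(A+BF)z,z\rangle=-\sum_{n=1}^\infty\frac{|z_n|^2}{n}-|B^*z|^2<0,
\]
so (B2) holds as well, and Theorem~\ref{thm:main} applies. For $\omega_n=n$,
both (A1) and (A3) fail.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

We have derived the theorem of \cite{W21} from the invertibility of a single
convolution operator and its persistence under small perturbations. The
sectorial condition enters this derivation only through (B1). Conditions (A3)
and (A6), the resolvent bound in (A4), and the periodicity of the sampling are
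not used in it. We have not addressed decay rates or the sharing of regularity
between $B$ and $F$, both of which are studied for polynomially stable systems
in \cite{W23}.

\end{document}
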